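\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\interior}{int}

\title{Identification of a class of index models: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{FK2021} showed that an additive index model with an injective link is nonparametrically identified under connectedness conditions alone, without smoothness or large support. We derive their theorem, under the same assumptions, from one identity obtained by composing the true link with the inverse of a competing one. The proof needs no lemmas and identifies the index and the link together.

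\medskip
\noindent\textbf{Keywords:} Index model, Observational equivalence, Connectedness, Nonparametric identification.
\end{abstract}

\section{Introduction}

This note gives a short proof of identification for the model
\begin{equation}
\Pi(w,x,z)=\Lambda\bigl(g(w)+h(x),z\bigr), \label{eq:model}
\end{equation}
in which $w$ and $x$ are values of regressors $W$ and $X$, and $z$ is a value of a control $Z$. The functions $\Pi$ and $g$ are known, while $h$ and the link $\Lambda$ are to be recovered. All four take values in $\R^J$. \citet{FK2021}, henceforth FK, proved that $h$ and $\Lambda$ are identified if the link is injective, the index $a=g(w)+h(x)$ ranges over a connected open set at each $z$, the regressor supports overlap across $z$, and $h$ is normalized at one point. The theorem is theirs. Our contribution is a proof that is simpler in three respects.

First, it does not track the set on which $h$ is identified. FK introduce a notion of relative identification, transfer identification between two values of $x$ (their Lemma 4.1), extend it to all $x$ at a given $z$ (Lemma 4.2), and then extend it across $z$ (Theorem 4.1).\footnote{Numbers refer to the version arXiv:2004.07900.} We need neither the notion nor the lemmas.

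Second, it does not match observations. We never have to find two regressor values that produce the same index or the same value of $\Pi$.

Third, it needs no separate argument for the link. Identification of $h$ and identification of $\Lambda$ (their Theorem 4.2) are the two sides of one equation.

The idea is separation of variables. Suppress $z$, and let $(\tilde\Lambda,\tilde h)$ fit the same data as $(\Lambda,h)$. Whenever the index value $a$ is reached at $x$,
\[
\tilde\Lambda^{-1}(\Lambda(a))-a=\tilde h(x)-h(x).
\]
There is no $x$ on the left and no $a$ on the right. Since $a$ can move in an open set while $x$ stays fixed, the left side is locally constant. Connectedness makes it constant, and the normalization makes it zero.

The ingredients have precedents. The closest work after FK that we know of is \citet{KZ2026}, who develop extensions to more general composite mappings. They too compare observationally equivalent representations. They construct points with a common index, apply injectivity, and pass from local to global constancy on a connected set, before turning to the outer function. We claim no novelty for that outline. Our saving comes from writing the discrepancy as an explicit function of the index, which removes the matching step and the separate treatment of the outer function.

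Composing one structure with the inverse of another is a familiar way to study observational equivalence; see \citet{Matzkin2008}. Connectedness is used for global identification by \citet{BH2018}, and for patching local solutions of a functional equation by \citet{RB1987}. Our use of the overlap condition, through a split of the control values into two groups, follows FK.

Section \ref{sec:examples} recalls two models of the form \eqref{eq:model}, and Section \ref{sec:framework} states the assumptions. Section \ref{sec:main} contains the theorem and its entire proof. Section \ref{sec:applications} returns to the examples, and Section \ref{sec:conclusion} concludes.

\section{Two motivating examples}\label{sec:examples}

Both examples come from FK. In each, the unobservable $\varepsilon$ is independent of $(W,X)$ given $Z$, and $a_j$ is the $j$th coordinate of $g(W)+h(X)$.

\subsection{Discrete choice}

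Alternative $j\in\{0,\dots,J\}$ yields utility $a_j+\varepsilon_j$, with $a_0=0$, and the alternative with the highest utility is chosen. Let $\Pi$ list the probabilities of choosing $1,\dots,J$ given $(W,X,Z)$. These depend on $(W,X)$ only through the index, so \eqref{eq:model} holds.

\subsection{Competing risks}

Cause $j\in\{1,\dots,J\}$ has a latent failure time $T_j$ with $\ln T_j=a_j-\varepsilon_j$. One observes $Y=\min_jT_j$ and the cause $D$ that attains the minimum. Let $\Pi$ consist of the mean of $\ln Y$ and the probabilities of $D=2,\dots,J$, all given $(W,X,Z)$. Again \eqref{eq:model} holds. FK multiply the mean by the probabilities. We keep them apart, because the product vanishes wherever the mean does.

\section{General framework}\label{sec:framework}

Fix a set $\cZ_0\subseteq\supp(Z)$. For $z\in\cZ_0$, define
\begin{align*}
\cG(x,z)&=\interior\supp\bigl(g(W)\mid X=x,Z=z\bigr),\\
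\cX(z)&=\{x\in\supp(X\mid Z=z):\cG(x,z)\neq\emptyset\},\\
\cM(z)&=\{(u,x):x\in\cX(z),\ u\in\cG(x,z)\},
\end{align*}
and put $\cX_0=\bigcup_{z\in\cZ_0}\cX(z)$. These sets depend only on $g$ and the distribution of the observables. The corresponding index values are
\[
\cA(x,z)=\cG(x,z)+h(x),\qquad \cA(z)=\bigcup_{x\in\cX(z)}\cA(x,z).
\]
For $x\in\cX(z)$, the set $\cA(x,z)$ is non-empty and open, whatever the function $h$ may be.

We follow two conventions of FK. The first, built into $\cX(z)$ above, is that identification is asserted only at values of $x$ where $\cG(x,z)$ is non-empty; they state this after their equation (3.7).\footnote{The restriction is needed. Let $J=1$, drop $Z$, and let $g(W)$ be uniform on $(0,1)$ given $X=0$ and equal to $5$ given $X=1$. With $h(0)=0$, the data at $x=1$ reveal only the number $\Lambda(5+h(1))$, which does not determine $h(1)$.} The second is that the points of $\cM(z)$ are observed values of $(g(W),X)$. Since $w$ enters \eqref{eq:model} only through $u=g(w)$, we write $\Pi$ as a function of $u$. The data are then
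\begin{equation}
\Pi(u,x,z)=\Lambda\bigl(u+h(x),z\bigr),\qquad z\in\cZ_0,\ (u,x)\in\cM(z). \label{eq:data}
\end{equation}

The following are Assumptions 3.1--3.4 of FK.

\begin{assumption}\label{A:inj}
The map $\Lambda(\cdot,z)$ is one-to-one on $\cA(z)$ for every $z\in\cZ_0$.
\end{assumption}

\begin{assumption}\label{A:con}
For every $z\in\cZ_0$, the set $\cA(z)$ is connected.
\end{assumption}

\begin{assumption}\label{A:overlap}
Whenever $\cZ_0$ is the union of non-empty sets $\cZ_1$ and $\cZ_2$, some $\cM(z_1)$ with $z_1\in\cZ_1$ meets some $\cM(z_2)$ with $z_2\in\cZ_2$.
\end{assumption}

\begin{assumption}\label{A:norm}
We have $h(x_0)=0$ for a known $x_0\in\cX(z_0)$, where $z_0\in\cZ_0$.
\end{assumption}

As usual, a function is \emph{identified} on a set if all pairs $(\Lambda,h)$ that satisfy the assumptions and generate the same $\Pi$ give it the same values there.

We use one fact from topology: a locally constant function on a connected set is constant. Indeed, the set where it takes a given value and the set where it does not are both open, so one of them is empty.

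\section{Main result}\label{sec:main}

\begin{theorem}[Fosgerau and Kristensen]\label{thm:main}
Let Assumptions \ref{A:inj}--\ref{A:norm} hold. Then $h$ is identified on $\cX_0$, and $\Lambda$ is identified on $\{(a,z):z\in\cZ_0,\ a\in\cA(z)\}$.
\end{theorem}

\begin{proof}
Let $(\tilde\Lambda,\tilde h)$ also satisfy the assumptions and generate the same $\Pi$. Write $\tilde\Lambda_z^{-1}$ for the inverse of $\tilde\Lambda(\cdot,z)$ on its own index set $\{u+\tilde h(x):(u,x)\in\cM(z)\}$, which exists by Assumption \ref{A:inj}. For $z\in\cZ_0$, $(u,x)\in\cM(z)$ and $a=u+h(x)$, equation \eqref{eq:data} gives $\Lambda(a,z)=\tilde\Lambda(u+\tilde h(x),z)$. Inverting and subtracting $a$,
\begin{equation}
\tilde\Lambda_z^{-1}\bigl(\Lambda(a,z)\bigr)-a=\tilde h(x)-h(x)
\qquad\text{for all }x\in\cX(z),\ a\in\cA(x,z). \label{eq:key}
\end{equation}

For fixed $z$, the left side is a function of $a$ alone, and \eqref{eq:key} shows that it is constant on each of the open sets $\cA(x,z)$. It is therefore locally constant on their union $\cA(z)$, and so constant by Assumption \ref{A:con}. Thus both sides of \eqref{eq:key} equal a vector $c(z)$ that depends only on $z$.

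Assumption \ref{A:norm} gives $c(z_0)=0$. If $c(z_1)=0$ and $c(z_2)\neq0$, then $\cM(z_1)$ and $\cM(z_2)$ are disjoint, since $\tilde h(x)-h(x)$ is zero on the first and non-zero on the second. Assumption \ref{A:overlap}, applied to $\{c=0\}$ and $\{c\neq0\}$, forces the latter set to be empty. So both sides of \eqref{eq:key} vanish. The right side gives $\tilde h=h$ on $\cX_0$, and the left side gives $\tilde\Lambda(\cdot,z)=\Lambda(\cdot,z)$ on $\cA(z)$.
\end{proof}

The proof uses slightly less than was assumed. Connectedness is needed only for the true index sets, so $(\Lambda,h)$ is unique even among competitors that violate Assumption \ref{A:con}. Also, $u$ plays no part in the last paragraph, so Assumption \ref{A:overlap} may be imposed on the larger overlaps $\cX(z_1)\cap\cX(z_2)$ instead.

The equations through which FK recover $h$ from the data are not lost. By Assumption \ref{A:inj}, for $z\in\cZ_0$ and $(u,x),(u',x')\in\cM(z)$,
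\begin{equation}
h(x)-h(x')=u'-u\qquad\text{whenever }\Pi(u,x,z)=\Pi(u',x',z). \label{eq:linear}
\end{equation}
If $\tilde h$ is any solution of this linear system with $\tilde h(x_0)=0$, then $\Pi(u,x,z)\mapsto u+\tilde h(x)$ is a well-defined map for each $z$. Equation \eqref{eq:key} holds with this map in place of $\tilde\Lambda_z^{-1}$, and the same proof gives $\tilde h=h$ on $\cX_0$.

\section{Applications}\label{sec:applications}

To apply Theorem \ref{thm:main} to the models of Section \ref{sec:examples}, it remains to check injectivity. A standard condition suffices.

\begin{assumption}\label{A:eps}
Given $Z=z\in\cZ_0$, the vector $\varepsilon$ is independent of $(W,X)$ and has a density with full support. In the competing risks model it also has a finite mean.
\end{assumption}

\begin{corollary}
Under Assumptions \ref{A:con}--\ref{A:eps}, the conclusion of Theorem \ref{thm:main} holds in both models of Section \ref{sec:examples}.
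\end{corollary}

\begin{proof}
Condition on $Z=z$, and let $q_j(v)$ be the probability that $j$ maximizes $v_j+\varepsilon_j$. Ties have probability zero. We first recall why $q(v)=q(v')$ implies that all coordinates of $v'-v$ are equal; see \citet{HS2002} for the fact and \citet{BGH2013} for this style of argument. Suppose they are not. Let $S$ be the set of coordinates at which $v'-v$ is largest, let $\eta>0$ be the gap to the next largest value, and put
\[
\Delta=\max_{j\in S}(v_j+\varepsilon_j)-\max_{j\notin S}(v_j+\varepsilon_j).
\]
Replacing $v$ by $v'$ raises $\Delta$ by at least $\eta$. Hence
\[
\sum_{j\in S}\bigl(q_j(v')-q_j(v)\bigr)\geq P(-\eta<\Delta<0\mid Z=z)>0,
\]
because the event is a non-empty open set of values of $\varepsilon$. This contradicts $q(v)=q(v')$.

In both models $\Lambda(a,z)$ determines all the probabilities, since they sum to one. For discrete choice, take $v=(0,a)$. The first coordinate is fixed, so $\Lambda(a,z)$ determines $a$. For competing risks, take $v=-a$. The probabilities determine $a$ up to adding the same number $t$ to every coordinate, and such a shift raises the mean of $\ln Y$ by $t$. So $\Lambda(a,z)$ again determines $a$, and Assumption \ref{A:inj} holds in both cases.
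\end{proof}

\section{Conclusion}\label{sec:conclusion}

Two observationally equivalent versions of \eqref{eq:model} differ, locally, by a translation of the index. Connectedness makes the translation the same at all index values, overlap makes it the same at all control values, and the normalization sets it to zero. This proves the identification theorem of FK, with each assumption used once.

\end{document}
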